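# Exact sampling from the jump density in decompounding

Claude

*Autonomous unpublished manuscript*

We observe independent Poisson sums with known intensity and ask whether they can be turned into an i.i.d. sample from the unknown jump density $f$. We assume that $f$ is supported on a known compact interval, where it lies in a known Hölder ball of exponent $\beta$ and exceeds a known positive constant. For $\beta>1$ we construct a sequential procedure whose output is *exactly* i.i.d. with density $f$. Almost surely it uses $R(f)+o(1)$ nonzero observations per output, where $R(f)$ is a supremum of ratios of Kullback–Leibler divergences, and no exact procedure has a smaller constant. If a vanishing total variation error is allowed, $\beta>1/2$ suffices. The optimal constant is then a supremum of ratios of Fisher informations, which can be strictly smaller. When a sum of two jumps can be mistaken for one jump, both smoothness thresholds are sharp, and every exact procedure has infinite expected sample size.

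*Keywords:* Bernoulli factory; comparison of experiments; decompounding; exact simulation; sequential sampling

## 1. Introduction

Suppose that jumps $Y_1,Y_2,\ldots$ are drawn independently from a density $f$, that $N$ is an independent Poisson variable with known mean $\lambda>0$, and that only the total
$$X=Y_1+\cdots+Y_N$$
is recorded. Independent copies of $X$ arise as increments of a compound Poisson process, for instance as the monthly claim totals of an insurer. Inference on $f$ from such data is called decompounding. As in van Es, Gugushvili and Spreij [19], we keep only the nonzero totals $Z_1,Z_2,\ldots$, which have density
$$g_f=\sum_{k\ge1}p_kf^{*k},\qquad p_k=\frac{\lambda^k}{(e^\lambda-1)k!}.$$
We write $p=p_1$.

Buchmann and Grübel [3] estimated the jump distribution function. A kernel type estimator of $f$ was studied in [19], with the conclusion that it behaves much like a kernel estimator based on the jumps themselves. Adaptive estimators were given by Coca [5] and Duval and Kappus [6], information bounds by Trabs [17], and efficient estimators by Coca [4]. For Bayesian methods see Nickl and Söhl [15] and Nguyen [14]. These works rebuild the theory of direct observations one procedure at a time.

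We ask whether the compounding can be undone in the data instead. Can one compute from $Z_1,Z_2,\ldots$, without knowing $f$, variables $Y_1^*,Y_2^*,\ldots$ that are independent with density exactly $f$? If so, every estimator, confidence band or test of multimodality designed for direct data can be used with its finite sample distribution unchanged. Sampling from a density estimate does not achieve this, because the output inherits the estimation error.

We answer the question for Hölder balls $\mathcal F$ of densities that are bounded away from zero on a common compact support. If the Hölder exponent $\beta$ exceeds one, the answer is yes for every $\lambda$, and the optimal number of observations per output is
$$R(f)=\sup_{f'\in\mathcal F,\ f'\ne f}\frac{\mathrm{KL}(f,f')}{\mathrm{KL}(g_f,g_{f'})},\qquad \mathrm{KL}(u,v)=\int u\log\frac uv. \tag{1.1}$$
We also solve the approximate version of the problem, for $\beta>1/2$. If sums of two jumps overlap with single jumps, neither smoothness condition can be weakened.

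Exact simulation from an unknown law has mostly been studied for coins, under the name Bernoulli factory. See Keane and O'Brien [8] and Nacu and Peres [13], and Huber [7] and Mendo [11] for lower bounds on the cost. For parameter sets with two points, a ratio of Kullback–Leibler divergences governs conversion with a vanishing error under one hypothesis (Matsumoto [10], Wang and Wilde [20]). Rényi divergences govern error-free conversion with fixed sample sizes (Mu et al. [12]). We know of no earlier optimal rate of exact conversion for a nonparametric inverse problem.

We use several known ideas. Passing between Poisson counts and Gaussian variables, and the threshold $1/2$, are familiar from asymptotic equivalence (Nussbaum [16], Brown et al. [1], Brown and Zhang [2]). Signed kernels were used for approximate reductions by Lou, Bresler and Pananjady [9]. Our Lemma 3.3 adapts the argument of [8]. Total variation bounds do not suffice for exactness, however. The main work is to obtain an output law that is *dominated* by the target law for every $f\in\mathcal F$, without wasting information.

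Section 2 states the results, Section 3 describes the construction, and Section 4 contains the proofs.

## 2. Asymptotic properties of decompounders

Let $J$ be a compact interval. After rescaling, $J=[x_0,x_0+1]$. For $\beta>0$ let $l$ be the largest integer strictly below $\beta$, and put, with all suprema taken over $J$,
$$\|h\|_{C^\beta}=\sum_{j=0}^l\|h^{(j)}\|_\infty+\sup_{x\ne y}\frac{|h^{(l)}(x)-h^{(l)}(y)|}{|x-y|^{\beta-l}}.$$
The following condition is assumed throughout.

**Condition F.** *The density $f$ belongs to the class $\mathcal F$ of probability densities that vanish outside $J$ and satisfy $\min_Jf>\kappa$ and $\|f\|_{C^\beta}<L$. The interval $J$ and the constants $\beta>0$ and $0<\kappa<1<L$ are known.*

**Definition 2.1.** *An $m$-decompounder consists of a randomized stopping time $T$ for $Z_1,Z_2,\ldots$, almost surely finite under every $f\in\mathcal F$, and an output $Y^*\in J^m$ computed from $Z_1,\ldots,Z_T$ and the auxiliary randomness. It is exact if $Y^*$ has density $f^{\otimes m}$ under every $f\in\mathcal F$. A sequence of $m$-decompounders is asymptotically exact if the total variation distance between the law of $Y^*$ and $f^{\otimes m}$ tends to zero as $m\to\infty$, uniformly on $\mathcal F$.*

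If $J=[2,3]$, say, single jumps can be recognized among the totals. Some of our negative results exclude this case.

**Condition O.** *The set $J\cap(J+J)$ has nonempty interior.*

Condition O holds whenever $0\in J$.

**Proposition 2.1.** *Exact $m$-decompounders exist for all $\beta>0$ and $m\ge1$. Under Condition O, each of them has $\mathrm E_fT=\infty$ for every $f\in\mathcal F$.*

The cost must therefore be measured almost surely or in probability. For $h\in L^2(J)$ define
$$B_fh=ph+\lambda g_f*h,\qquad I_f(h)=\int\frac{(B_fh)^2}{g_f},\qquad \rho(f)=\sup_{h\neq0,\ \int h=0}\frac{\int_Jh^2/f}{I_f(h)}.$$
The operator $B_f$ is the derivative of $f\mapsto g_f$. Thus $\rho(f)$ compares the Fisher information in one jump with that in one nonzero total.

**Lemma 2.1.** *There are constants $c,C>0$ such that $c\le\rho\le R\le C$ on $\mathcal F$. Both $\rho$ and $R$ are uniformly continuous in the supremum norm.*

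The next theorem is our main result.

**Theorem 2.1.** (i) *Let $\beta>1$. There is a sequential procedure that releases $Y_1^*,Y_2^*,\ldots$ at randomized stopping times $T_1\le T_2\le\cdots$ such that, under every $f\in\mathcal F$, the $Y_i^*$ are independent with density $f$ and*
$$T_m/m\to R(f)\quad\text{almost surely.}$$

(ii) *Let $\beta>0$. For any sequence of exact $m$-decompounders, any $f\in\mathcal F$ and any $r<R(f)$, we have $P_f(T_m\le rm)\to0$.*

The smoothness assumption in part (i) is sharp.

**Theorem 2.2.** *Assume Condition O and $\beta\le1$. For any sequence of exact $m$-decompounders, any $f\in\mathcal F$ and any $r<\infty$, we have $\limsup_mP_f(T_m\le rm)<1$. If $\beta<1$, these probabilities tend to zero.*

Allowing a vanishing error changes both the threshold and the constant.

**Theorem 2.3.** (i) *If $\beta>1/2$, there are asymptotically exact decompounders with $T_m/m\to\rho(f)$ in probability, uniformly on $\mathcal F$.*

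(ii) *Let $\beta>0$. For any asymptotically exact sequence, any $f\in\mathcal F$ and any $r<\rho(f)$, we have $P_f(T_m\le rm)\to0$.*

(iii) *Assume Condition O and $\beta\le1/2$. For any asymptotically exact sequence, any $f\in\mathcal F$ and any $r<\infty$, we have $\limsup_mP_f(T_m\le rm)<1$.*

*Remark 2.1.* Let $h$ concentrate near a point, with $\|h\|_2=1$. By (4.3) below and dominated convergence, the convolution term in $I_f(h)$ disappears. Hence
$$\rho(f)\ge\max_{x\in J}\frac{(e^\lambda-1)^2g_f(x)}{\lambda^2f(x)}.$$
The fraction is the ratio of the variance constant in [19, Proposition 2.2] to that of an ordinary kernel estimator.

*Remark 2.2.* The ratio $R(f)/\rho(f)$ can be arbitrarily large. Let $J=[0,1]$ and let $f$ be smooth and positive on $J$. Take a smooth density $u$ on $J$ that is positive on $[0,1/2]$ and zero on $[3/4,1]$, and put $f_s=(1-s)u+sf$. Then $\mathrm{KL}(f,f_s)\to\infty$ as $s\downarrow0$. The term $k=\lceil4z\rceil$ alone gives $g_{f_s}(z)\ge e^{-C(1+z^2)}$ for $z>0$ and $s\le1/2$, so $\mathrm{KL}(g_f,g_{f_s})$ stays bounded. For large fixed $L$ it follows that $R(f)\to\infty$ as $\kappa\downarrow0$, whereas $\rho(f)$ does not depend on $\kappa$. In particular, the known lower bound cannot simply be dropped from Theorem 2.1(i).

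## 3. Construction of the decompounder

We use randomized maps that are allowed to fail, but never give an event more than its target probability.

**Definition 3.1.** *For families of laws with a common parameter $\theta$, write $P_\theta\Rightarrow Q_\theta$ with failure $\epsilon$ if there is a sub-Markov kernel $\mathsf K$, not depending on $\theta$, such that $P_\theta\mathsf K\le Q_\theta$ and $P_\theta\mathsf K$ has mass at least $1-\epsilon$, for all $\theta$.*

Such conversions can be composed, or applied side by side to independent inputs, and their failures add.

Three operations on a Gaussian vector with unknown mean and known covariance $\Sigma$ have no failure. We may apply an affine map. We may increase the covariance by adding noise. Finally, given positive weights $s_i$ with sum one, we may *split* the vector into independent Gaussian vectors with the same mean and covariances $\Sigma/s_i$. This is possible because the weighted average of those vectors is sufficient and has covariance $\Sigma$.

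**Lemma 3.1.** *Fix $v>0$, $v\ne1$. There is $c>0$ such that for large $t$, over the range $|\theta-t|\le ct$ and with failure $e^{-ct}$,*
$$\mathcal N(\theta,vt)\Rightarrow\mathrm{Poisson}(\theta)\ \text{ if }v<1,\qquad \mathrm{Poisson}(\theta)\Rightarrow\mathcal N(\theta,vt)\ \text{ if }v>1.$$

The next lemma forms convolution powers of a small unknown mean, and reduces the noise while doing so.

**Lemma 3.2.** *Fix $k\ge2$. There are $c,C>0$ such that, if $\eta\le c$ and $\eta/(K\sigma^2)\ge C$, then*
$$\mathcal N(a,\sigma^2I)\Rightarrow\mathcal N(a^{*k},C\eta\sigma^2I)$$
*over $\{a\in\mathbb R^K:\|a\|_1\le\eta\}$, with failure $CK\exp(-c\eta/(K\sigma^2))$.*

These lemmas solve the problem near a known density. Put
$$\eta=m^{-1/10},\qquad U(f_0)=\{f\in\mathcal F:\|f-f_0\|_2\le\eta\}.$$

**Proposition 3.1.** *Let $\beta>1/2$. There is $c_*>0$, depending only on $\beta$, with the following property. For $\varepsilon\in(0,1)$, $m\ge m_0(\varepsilon)$, $f_0\in\mathcal F$ and $n\ge(1+\varepsilon)\rho(f_0)m$, there is a sub-Markov kernel from $\mathbb R^n$ to $J^m$ that maps $g_f^{\otimes n}$ to a measure $\mu_f$ with*
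$$\|\mu_f-f^{\otimes m}\|_{TV}\le m^{-c_*}\quad\text{for all }f\in U(f_0).$$
*If $\beta>1$, then in addition $\mu_f\le f^{\otimes m}$ for all $f\in U(f_0)$.*

Failures are repaired by a slow but general method.

**Lemma 3.3.** *Let $u_f$, $f\in\mathcal F$, be probability densities on $J^m$ that are uniformly bounded above and away from zero. Suppose that $f\mapsto u_f$ is uniformly continuous from $(\mathcal F,\|\cdot\|_\infty)$ to $L^\infty(J^m)$. Then there is an $m$-decompounder whose output has density $u_f$ under every $f\in\mathcal F$.*

A block of $m$ exact outputs is produced as follows.

1. Compute a pilot estimate $f_0$ from about $\sqrt m$ observations.
2. Bin about $R(f_0)m$ new observations and convert the counts to Gaussian variables.
3. Invert the compounding by a fixed point iteration on the unknown *means* of these variables, using Lemma 3.2.
4. Convert back to counts, and then to points of $J$.
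5. Accept the points if they pass a likelihood ratio check against every density outside $U(f_0)$. After any failure, sample from the missing part of $f^{\otimes m}$ by Lemma 3.3.

Steps 2–4 need only about $\rho(f)m$ observations. Step 5 raises the cost to $R(f)m$. We count observations only, and make no claim about computing time.

## 4. Proofs

Constants $c,C>0$ may change from line to line and may depend on $\lambda$ and $\mathcal F$. We begin with some estimates for the compounding map. Put
$$\underline g=\sum_kp_k\kappa^k1_J^{*k},\qquad \bar g=\sum_kp_k(eL)^k1_J^{*k}.$$
Then $\underline g\le g_f\le\min(\bar g,L)$. All $g_f$ are positive almost everywhere on $\bigcup_kkJ$ and vanish elsewhere. Ratios are taken on this set.

By telescoping, $f\mapsto g_f$ is Lipschitz on probability densities, both in $L^1$ and in $L^\infty$. The class $\mathcal F$ is convex and equicontinuous on $J$, so uniform closeness and $L^2$ closeness are equivalent on it. Also, $\|g_f(\cdot+s)-g_f\|_1\to0$ as $s\to0$, uniformly in $f$, and the functions $g_f-pf$ are uniformly equicontinuous on $\mathbb R$.

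The exponential series and the identity $kp_k=\lambda p_{k-1}$ give
$$g_{f+h}-g_f=\sum_{k\ge1}\frac{\lambda^{k-1}}{k!}B_f(h^{*k}),\qquad B_fh=\sum_{k\ge1}kp_kf^{*(k-1)}*h. \tag{4.1}$$
Let $\Gamma_f=\sum_k2^kp_kf^{*k}/g_f$, so that $\int\Gamma_f^2g_f\le\sum_k4^kp_k$. If $|h|\le\delta f$ with $\delta\le1$, the binomial formula yields
$$|B_fh|\le\delta\Gamma_fg_f,\qquad|g_{f+h}-g_f-B_fh|\le\delta^2\Gamma_fg_f. \tag{4.2}$$
By the Cauchy–Schwarz inequality,
$$\frac{(\lambda g_f*h)^2}{g_f}\le\sum_{k\ge2}k^2p_kf^{*(k-1)}*\frac{h^2}f\le\chi\|h\|_2^2,\qquad\chi=\frac L\kappa\sum_{k\ge2}k^2p_k1_{kJ}\in L^1. \tag{4.3}$$
Finally, write
$$D(f,f')=\mathrm{KL}(g_f,g_{f'}),\qquad I_f^M(h)=\int_{x_0-M}^{x_0+M}\frac{(B_fh)^2}{g_f+1/M}.$$

**Lemma 4.1.** *Statements* (a)–(d) *hold uniformly in $f,f'\in\mathcal F$ and nonzero $h\in L^2(J)$.*

(a) *$c\|h\|_2^2\le I_f(h)\le C\|h\|_2^2$, and $I_f^M(h)/I_f(h)\to1$ as $M\to\infty$.*

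(b) *$|\log(g_f/g_{f'})|\le H\|f-f'\|_\infty$ for a fixed function $H$ with $\int H^2\bar g<\infty$.*

(c) *$D(f,f')\ge c\|f-f'\|_2^2$, and $D(f,f')\ge(\frac12-o(1))I_f(f'-f)$ as $\|f-f'\|_\infty\to0$.*

(d) *For a sample of size $k$ from $g_f$, let $e_k$ be the supremum over $f_1,f_2\in\mathcal F$ of the absolute difference between the sample mean and the expectation of $\log(g_{f_1}/g_{f_2})$. There are estimators $\hat f_k$, each with finitely many values in $\mathcal F$, such that $\mathrm E_fe_k$ and $\mathrm E_fD(f,\hat f_k)$ tend to zero. Both are $O(k^{-1/2})$ if $\beta>1/2$. The bounds on $e_k$ also hold for $\log(f_1/f_2)$ and a sample from $f$.*

(e) *For fixed $f$ and fixed smooth $h$ with $\int h=0$, we have $s^{-2}D(f,f+sh)\to I_f(h)/2$ as $s\to0$.*

**Proof.** (a) Let $\phi_f$ be the characteristic function of $f$. The Fourier multiplier of $B_f$ is $pe^{\lambda\phi_f}$, whose modulus is at least $pe^{-\lambda}$. Since $g_f\le L$, the lower bound follows. By (4.3),
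$$(B_fh)^2/g_f\le2ph^2/\kappa+2\chi\|h\|_2^2,$$
which gives the upper bound. The difference $I_f(h)-I_f^M(h)$ is the integral of the left side against a weight bounded by $(1+M\underline g)^{-1}$ on $[x_0-M,x_0+M]$ and by $1$ elsewhere. This bound tends to zero uniformly on $J$, and almost everywhere on $\{\chi>0\}$. Dominated convergence completes the argument.

(b) Put $f_s=f+s(f'-f)$. By (4.1) and Jensen's inequality,
$$\frac{\kappa|\partial_s\log g_{f_s}|}{\|f-f'\|_\infty}\le\frac{\sum_kkp_kf_s^{*k}}{g_{f_s}}\le\log\frac{\sum_ke^kp_kf_s^{*k}}{g_{f_s}}\le\log\frac{\bar g}{\underline g}.$$
Take $H=\kappa^{-1}\log(\bar g/\underline g)$. Jensen's inequality also gives $H\le C\sum_kkp_k(eL)^k1_J^{*k}/\bar g$. Hence $\int H^2\bar g\le C\sum_kk^2p_k(eL)^k<\infty$.

(c) Write $g=g_f$ and $g'=g_{f'}$. We use the elementary bound
$$D(f,f')\ge\int\frac{(g-g')^2}{2\max(g,g')}. \tag{4.4}$$
If $\|g-g'\|_1\ge e^{-2\lambda}/2$, the first claim follows from Pinsker's inequality. Otherwise
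$$|e^{\lambda(\phi_{f'}-\phi_f)}-1|\le e^{2\lambda}|\phi_{g'}-\phi_g|\le1/2.$$
The exponent is continuous and vanishes at the origin, so it is the principal logarithm of the exponential. Thus $|\phi_{f'}-\phi_f|\le C|\phi_{g'}-\phi_g|$, and Parseval's identity and (4.4) give the first claim.

For the second, fix $M$ and put $h=f'-f$. For small $\|h\|_\infty$ we have $\max(g,g')\le g+1/M$. By (4.1), $\|g'-g-B_fh\|_2\le C\|h\|_1\|h\|_2$. So $2D(f,f')\ge I_f^M(h)-o(\|h\|_2^2)$. Now let $M\to\infty$ and use (a).

(d) The class $\mathcal F$ has $\delta$-entropy at most $C\delta^{-1/\beta}$ in the supremum norm [18, Theorem 2.7.1]. By (b), the log ratios have envelope $LH$, and their bracketing numbers in $L^2(g_f)$ satisfy $\log N_{[\,]}(\delta)\le C\delta^{-1/\beta}$. Finiteness of these numbers gives $\mathrm E_fe_k\to0$. For $\beta>1/2$ use the maximal inequality [18, Theorem 2.14.2],
$$\mathrm E_fe_k\le Ck^{-1/2}\int_0^{\|LH\|_{L^2(g_f)}}\sqrt{1+\log N_{[\,]}(\delta)}\,d\delta.$$
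The same argument applies to $\log(f_1/f_2)$. Let $\hat f_k$ maximize the likelihood over a finite $1/k$-net of $\mathcal F$. Then $D(f,\hat f_k)\le C/k+e_k$.

(e) Put $x_s=g_{f+sh}/g_f-1$, so that $D(f,f+sh)=\int(x_s-\log(1+x_s))g_f$. We have $0\le x-\log(1+x)\le x^2+\log^2(1+x)$. The claim follows from (4.2), (b) and dominated convergence. □

**Proof of Lemma 2.1.** The bounds $\rho\ge c$ and $R\le C$ follow from Lemma 4.1(a), (c) and $\mathrm{KL}(f,f')\le\|f-f'\|_2^2/\kappa$. For smooth $h$ with integral zero, $f+sh\in\mathcal F$ when $s$ is small. Such $h$ are dense among the directions defining $\rho$, so Lemma 4.1(e) gives $R\ge\rho$.

For fixed $M$, the quantity $I_f^M(h)/\|h\|_2^2$ is uniformly continuous in $f$, uniformly in $h$. By Lemma 4.1(a), $\rho$ is therefore uniformly continuous.

Fix $\varepsilon>0$. By Lemma 4.1(c), there is $\delta>0$ such that the ratio in (1.1) is at most $\rho(f)+\varepsilon$ when $\|f-f'\|_\infty\le\delta$. On pairs at distance at least $\delta/2$ the ratio is uniformly continuous. Indeed, its numerator and denominator are Lipschitz, the latter by Lemma 4.1(b), and the denominator is bounded below. Since $\rho\le R$, we obtain $R(f)\le R(f_1)+2\varepsilon$ whenever $\|f-f_1\|_\infty$ is small enough. □

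**Proof of Lemma 3.1.** Put $\sigma^2=vt$, and define the Hermite polynomials by $\sum_j\mathrm{He}_j(y)z^j/j!=e^{yz-z^2/2}$. For $v<1$ define a signed kernel from $x\in\mathbb R$ to $j\in\{0,1,\ldots\}$ by
$$\sum_j\mathsf k(x,j)z^j=e^{x(z-1)-\sigma^2(z-1)^2/2},\quad\text{that is,}\quad\mathsf k(x,j)=e^{-x-\sigma^2/2}\frac{\sigma^j}{j!}\mathrm{He}_j\Big(\sigma+\frac x\sigma\Big). \tag{4.5}$$
For $v>1$ define a signed kernel in the other direction by
$$\mathsf k(j,x)=\frac1{2\pi}\int(1+i\omega)^je^{-\sigma^2\omega^2/2-i\omega x}\,d\omega=\frac{e^{-x^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma^{j+1}}\mathrm{He}_j\Big(\sigma+\frac x\sigma\Big). \tag{4.6}$$
In both cases, write $\xi$ for the input, $P_\theta$ for its law, $\zeta$ for the output and $q_\theta$ for the target density. Integrals over a discrete variable mean sums. Averaging the generating function in (4.5), or the Fourier transform in (4.6), gives
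$$\int\mathsf k(\xi,\zeta)\,d\zeta=1,\qquad\int\mathsf k(\xi,\zeta)P_\theta(d\xi)=q_\theta(\zeta).$$
The estimates below justify the interchange of integrals for the $\theta$ that we use.

Let $\mathcal I(b)=[(1-b)t,(1+b)t]$. The zeros of $\mathrm{He}_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{j-1}$. They are therefore below $2\sqrt j$. Since $\sqrt v+1/\sqrt v>2$, we can fix $b>0$ with $3b<\min(1,|v-1|)$ such that
$$\mathsf k>0\quad\text{on }\mathcal I(3b)\times\mathcal I(3b).$$
We claim that for some $c_1>0$ and all large $t$,
$$\int_{\zeta\notin\mathcal I(3b)}|\mathsf k(\xi,\zeta)|\,d\zeta\le e^{-c_1t}\qquad(\xi\in\mathcal I(2b)), \tag{4.7}$$
$$\int_{\xi\notin\mathcal I(2b)}|\mathsf k(\xi,\zeta)|P_\theta(d\xi)\le e^{-c_1t}\qquad(\theta\in\mathcal I(b),\ \text{all }\zeta). \tag{4.8}$$

Let $v<1$. For $z=re^{i\varphi}$ and $u=1-\cos\varphi$, the real part of the exponent in (4.5) is
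$$x(r-1)-\sigma^2(r-1)^2/2-ru(x+\sigma^2-2\sigma^2r)-\sigma^2r^2u^2.$$
For $x\in\mathcal I(2b)$ and $r=e^{\pm s}$ with small $s>0$, the last three terms are nonpositive. Cauchy's estimate then gives $|\mathsf k(x,j)|\le\exp(-s|x-j|+2ts^2)$, and a small fixed $s$ yields (4.7). With $r=1$ we get, for all real $x$,
$$|\mathsf k(x,j)|\le e^{(\sigma^2-x)_+^2/(4\sigma^2)}\le e^{(x-\theta)^2/(4\sigma^2)},$$
because $\theta\ge\sigma^2$. This yields (4.8).

Let $v>1$. Replace $i\omega$ by $\pm s+i\omega$ in (4.6) by shifting the contour, and use
$$|1\pm s+i\omega|^j\le\exp\Big(\pm sj+\frac{j\omega^2}{2(1-s)^2}\Big).$$
For $j\in\mathcal I(2b)$, small $s$ and large $t$, we have $j/(1-s)^2\le\sigma^2-1$. Hence $|\mathsf k(j,x)|\le\exp(-s|x-j|+\sigma^2s^2/2)$, which yields (4.7). By the Cauchy–Schwarz inequality,
$$\mathrm E_\theta\big[1_{\{\xi\notin\mathcal I(2b)\}}(1+\omega^2)^{\xi/2}\big]\le P_\theta(\xi\notin\mathcal I(2b))^{1/2}e^{\theta\omega^2/2}.$$
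Since $\theta\le\sigma^2-1$, inserting this in (4.6) yields (4.8).

Now choose $c\le b/2$ so small that $q_\theta(\zeta)\ge e^{-c_1t/2}$ for $\theta\in\mathcal I(c)$, $\zeta\in\mathcal I(2c)$ and large $t$. In the Poisson case this follows from Stirling's formula. Restrict $\mathsf k$ to $\mathcal I(2b)\times\mathcal I(2c)$. The restricted kernel is nonnegative, and by (4.7) its mass is at most $1+e^{-c_1t}$. By (4.8), it maps $P_\theta$ to a density that equals $q_\theta1_{\mathcal I(2c)}$ up to a relative error $e^{-c_1t/2}$. After division by $1+e^{-c_1t/2}$ it is a conversion with exponentially small failure. Decreasing $c$ completes the proof. □

**Proof of Lemma 3.2.** We first show that over $|\theta|\le\eta$, with failure $Ce^{-c\eta/s^2}$,
$$\mathcal N(\theta,s^2)\Rightarrow\mathcal N(\theta^k,C\eta s^2). \tag{4.9}$$
Put $u=\theta/\sqrt\eta$ and $t=\eta/(4s^2)$. Splitting in two and rescaling gives independent variables $\mathcal N(t(1\pm u),t/2)$. Since $|u|\le\sqrt\eta$, Lemma 3.1 converts them to Poisson counts with means $t(1\pm u)$.

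Arrange that many plus and minus signs in random order. This is a sequence of i.i.d. signs with mean $u$, of independent $\mathrm{Poisson}(2t)$ length. Keep the first $\lfloor t\rfloor$, failing if there are too few. Multiply them in groups of $k$ to obtain i.i.d. signs with mean $u^k$. Take an independent $\mathrm{Poisson}(t/(2k))$ number of these, again failing if there are too few, and count the plus signs.

We have now converted to $\mathrm{Poisson}(t'(1+u^k))$, where $t'=t/(4k)$. Lemma 3.1 gives $\mathcal N(t'(1+u^k),2t')$, and an affine map gives $\mathcal N(\theta^k,32k\eta^{k-1}s^2)$. This proves (4.9).

Now pad the input vector with $\mathcal N(0,\sigma^2)$ variables to the odd length $K'\in\{kK,kK+1\}$, and take the discrete Fourier transform. The coefficients $\hat a(l)=\sum_ja_je^{2\pi ijl/K'}$ satisfy $|\hat a(l)|\le\eta$. We observe $\hat a(0)$, and the real and imaginary parts of $\hat a(l)$ for $1\le l<K'/2$, with independent Gaussian errors of variance at most $K'\sigma^2$.

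The real and imaginary parts of $(x+iy)^k$ are fixed linear combinations of the $k+1$ polynomials
$$\Big(x\cos\frac{\pi j}{k+1}+y\sin\frac{\pi j}{k+1}\Big)^k,\qquad0\le j\le k,$$
since these span the homogeneous polynomials of degree $k$. Split each pair of observations into $2(k+1)$ copies and apply (4.9) with $s^2=CK\sigma^2$. We obtain the real and imaginary parts of all $\hat a(l)^k$, with independent Gaussian errors of variance at most $C\eta K\sigma^2$. The inverse transform has mean $a^{*k}$, padded with zeros, and known covariance at most $C\eta\sigma^2I$. Adding noise completes the proof. □

**Proof of Proposition 3.1.** We may assume $n=\lceil(1+\varepsilon)\rho m\rceil$, where $\rho=\rho(f_0)$. Choose $\gamma\in(0,1)$ with
$$(1+\gamma)^2<(1-\gamma)^4(1+\varepsilon). \tag{4.10}$$
By Lemma 4.1(a), fix an integer $M$ with $I_f^M\ge(1-\gamma/2)I_f$ on $\mathcal F$. In this proof, constants may depend on $\varepsilon$. All estimates are uniform in $f_0$ and $f\in U(f_0)$.

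*Step 1: discretization.* Put $K=\lfloor m/\log^2m\rfloor$ and $\Delta_j=x_0+[j/K,(j+1)/K)$. For $0\le j<K$ let
$$a_j=\int_{\Delta_j}(f-f_0),\qquad w_j=\int_{\Delta_j}f_0,\qquad\bar f=f_0+Ka_j\ \text{ on }\Delta_j.$$
Let $\alpha=1$ if $\beta>1$, and $\alpha=1/2$ otherwise. The function $h=f-f_0$ has bounded $1/2$-Hölder norm, so $\|h\|_\infty\le C\|h\|_2^{1/2}$. The interpolation inequality $\|h\|_{C^\alpha}\le C\|h\|_\infty^{1-\alpha/\beta}\|h\|_{C^\beta}^{\alpha/\beta}$ then gives, for some $c_*\in(0,1/20]$ depending only on $\beta$,
$$\|f-f_0\|_{C^\alpha}\le Cm^{-3c_*},\qquad\|f-\bar f\|_\infty\le Cm^{-\alpha-2c_*}. \tag{4.11}$$

Let $n'=(1-\gamma)n$. Take a $\mathrm{Poisson}(n')$ number of the observations, failing if it exceeds $n$. Count them in the cells $\Delta_j$, $-MK\le j<MK$, and add an independent $\mathrm{Poisson}(n'/(MK))$ variable to each count. This converts the data to independent Poisson counts with means $n'\int_{\Delta_j}(g_f+1/M)$. The means sum to at most $3n$. Replacing $f$ by $\bar f$ changes each of them by a factor $1+O(m^{-\alpha-2c_*})$.

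If $\alpha=1/2$, the two laws of the counts are at Hellinger distance $O(m^{-2c_*})$. If $\alpha=1$, their likelihood ratio is at most $\exp(Cm^{-2c_*})$ whenever the total count is at most $4n$. In that case we fail when the total exceeds $4n$, and otherwise continue with probability $\exp(-Cm^{-2c_*})$. This converts the counts under $f$ to the counts under $\bar f$. In both cases it remains to treat the counts under $\bar f$.

*Step 2: Gaussian data.* Let $v_j=\int_{\Delta_j}(g_{f_0}+1/M)$, $V=\mathrm{diag}(v_j)$ and $W=\mathrm{diag}(w_j)$. All $v_j$ and $w_j$ are of order $1/K$. The counts have means $n'(v_j+\Phi_j(a))$, where
$$\Phi_j(a)=\int_{\Delta_j}(g_{\bar f}-g_{f_0})=o(v_j).$$
Since $n'v_j\ge c\log^2m$, Lemma 3.1 and an affine map convert them to
$$X\sim\mathcal N\big(\Phi(a),(1+\gamma)V/n'\big).$$
The failure is at most $CKe^{-c\log^2m}$.

Let $u$ be the uniform density on $\Delta_0$ and put $b_k(j)=(\lambda^{k-1}/k!)\int_{\Delta_j}B_{f_0}(u^{*k})$. By (4.1), on the indices $-MK\le j<MK$,
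$$\Phi(a)=\mathsf Ba+Q(a),\qquad\mathsf Ba=b_1*a,\qquad Q(a)=\sum_{k\ge2}b_k*a^{*k}.$$
Moreover, $\|b_k\|_1\le(p+\lambda)\lambda^{k-1}/k!$.

*Step 3: the linear part.* Let $\mathcal A=\{x\in\mathbb R^K:\sum x_j=0\}$. For $x\in\mathcal A$, let $h$ now be the step function equal to $Kx_j$ on $\Delta_j$. If $\Pi$ denotes averaging over cells, then
$$\|V^{-1/2}\mathsf Bx\|_2^2=\int_{x_0-M}^{x_0+M}\frac{(\Pi B_{f_0}h)^2}{\Pi g_{f_0}+1/M}.$$
We have $\Pi h=h$. Since $J$ is a union of cells up to an endpoint, the continuity properties listed before (4.1) give $\|\Pi g_{f_0}-g_{f_0}\|_{L^\infty}\to0$ and $\|(\Pi-I)(g_{f_0}*h)\|_2=o(\|h\|_2)$. For large $m$, therefore,
$$\|V^{-1/2}\mathsf Bx\|_2^2\ge(1-\gamma)I_{f_0}(h)\ge\frac{1-\gamma}\rho\int\frac{h^2}{f_0}\ge\frac{1-\gamma}\rho\|W^{-1/2}x\|_2^2.$$
Let $Gy$ minimize $\|V^{-1/2}(y-\mathsf Bx)\|_2$ over $x\in\mathcal A$. The map $G$ is linear, and $G\mathsf B$ is the identity on $\mathcal A$. Since orthogonal projections are contractions, $\|W^{-1/2}GV^{1/2}\|^2\le\rho/(1-\gamma)$. Hence
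$$GVG^\top\le\frac\rho{1-\gamma}W,\qquad\|G\|\le C. \tag{4.12}$$

*Step 4: the nonlinear part.* Let $d=15$, and let $Q_d$ be the part of $Q$ with $k\le d$. Define the deterministic vectors
$$a^{(0)}=0,\qquad a^{(i+1)}=G\big(\Phi(a)-Q_d(a^{(i)})\big).$$
Write $|x|=\sqrt K\|x\|_2$. Then $\|x\|_1\le|x|$ on $\mathbb R^K$, and $|a|\le\eta$. For $|x|,|x'|\le2\eta$, Young's inequality gives
$$|Q_d(x)-Q_d(x')|\le C\eta|x-x'|,\qquad|Q(a)-Q_d(a)|\le C\eta^{d+1}.$$
Since $a^{(i+1)}-a=G(Q(a)-Q_d(a^{(i)}))$, induction shows that $|a^{(i)}|\le2\eta$ and $|a^{(i)}-a|\le C\eta^{i+1}$ for $i\le d$. In particular,
$$K\max_j|a_j^{(d)}-a_j|\le C\sqrt K\eta^{16}\le Cm^{-11/10}. \tag{4.13}$$

We now realize these vectors as means of Gaussian variables. Split $X$ into $X_1,\ldots,X_d$, with weight $1-\gamma$ for $X_d$ and equal weights for the others. Then $\xi_1=GX_1$ has mean $a^{(1)}$ and known covariance at most $C(mK)^{-1}I$.

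Suppose that $X_1,\ldots,X_i$ have been converted to a Gaussian vector $\xi_i$ with mean $a^{(i)}$ and such a covariance. Add noise to make the covariance a multiple of $I$, split into $d-1$ copies, and apply Lemma 3.2 for $k=2,\ldots,d$. Convolving with the $b_k$ and summing gives a Gaussian vector $\zeta_i$ with mean $Q_d(a^{(i)})$ and known covariance at most $C\eta(mK)^{-1}I$. The failure is at most $CKe^{-c\eta m}$. Put $\xi_{i+1}=G(X_{i+1}-\zeta_i)$, which continues the induction.

The last vector $\xi_d$ has mean $a^{(d)}$. By (4.12) and (4.10), its covariance is at most
$$\Big(\frac{1+\gamma}{(1-\gamma)^3(1+\varepsilon)}+C\eta\Big)\frac Wm\le(1-\gamma)\frac W{m'},\qquad m'=(1+\gamma)m.$$
Add noise so that the covariance equals the right side.

*Step 5: the output.* The variables $m'(w_j+\xi_{d,j})$ are independent and Gaussian, with variances $(1-\gamma)m'w_j$. Also $a_j^{(d)}=o(w_j)$, by (4.11) and (4.13). Lemma 3.1 converts them to Poisson counts with means $m'(w_j+a_j^{(d)})$, with failure at most $Ke^{-c\log^2m}$.

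Put that many independent points in $\Delta_j$, with density $f_0/w_j$. Order all points at random and keep the first $m$, failing if there are too few. We have converted to an i.i.d. sample of size $m$ from the probability density
$$f^\sharp=f_0\,(1+a_j^{(d)}/w_j)\ \text{ on }\Delta_j.$$
On $\Delta_j$ we have $f_0/(Kw_j)=1+O(K^{-\alpha})$. By (4.11) and (4.13), $\|f^\sharp-f\|_\infty\le Cm^{-\alpha-2c_*}$.

If $\alpha=1/2$, the $m$-fold products are at Hellinger distance $O(m^{-2c_*})$. If $\alpha=1$, then $(f^\sharp)^{\otimes m}\le\exp(Cm^{-2c_*})f^{\otimes m}$, and retaining the output with probability $\exp(-Cm^{-2c_*})$ gives domination. All errors and failures sum to $O(m^{-2c_*})$, which proves the proposition. □

**Proof of Lemma 3.3.** Let $b>0$ be a common lower bound for the $u_f$. By Lemma 4.1(c), (d), the estimators $\hat f_k$ are uniformly consistent in the supremum norm. Choose $k_1$ so that $\bar u_f=\mathrm E_fu_{\hat f_{k_1}}$ satisfies $\|\bar u_f-u_f\|_\infty\le b/2$ for all $f$. We can sample from $\bar u_f$ by reading $k_1$ observations and drawing from $u_{\hat f_{k_1}}$.

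The densities $u_f'=2u_f-\bar u_f$ are at least $b/2$. They again satisfy the hypotheses of the lemma, because $f\mapsto g_f^{\otimes k_1}$ is Lipschitz in total variation. Iterating the identity $u_f=(\bar u_f+u_f')/2$ gives
$$u_f=\sum_{i\ge1}2^{-i}\bar u_f^{(i)}\quad\text{in }L^1,$$
where $\bar u_f^{(i)}$ can be sampled with a fixed number $k_i$ of observations. Choose $i$ with probability $2^{-i}$ and sample from $\bar u_f^{(i)}$. □

**Proof of Theorem 2.1.** (i) Fix $\varepsilon\in(0,1)$ and a large $m$. Compute $f_0=\hat f_k$ from $k=\lceil\sqrt m\rceil$ observations. Read $n=\lceil(1+\varepsilon)R(f_0)m\rceil$ new observations, which we call $Z_1,\ldots,Z_n$. Since $R\ge\rho$, we can apply Proposition 3.1 to them. If it returns $Y^*$, accept provided that $H\le m$ at every observation read, including the pilot sample, and
$$\prod_{l=1}^n\frac{g_{f'}}{g_{f_0}}(Z_l)\le\prod_{i=1}^m\frac{f'}{f_0}(Y_i^*)\quad\text{for all }f'\in\mathcal F\setminus U(f_0). \tag{4.14}$$
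This event is measurable, by continuity in $f'$ and separability.

*Domination.* Condition on the pilot sample. If $f\in U(f_0)$, Proposition 3.1 gives $P_f(\text{accept},\,Y^*\in E)\le f^{\otimes m}(E)$ for every Borel set $E$. If $f\notin U(f_0)$, we change measure to $f_0$ and use (4.14) with $f'=f$:
$$P_f(\text{accept},\,Y^*\in E)=\mathrm E_{f_0}\Big[\prod_{l=1}^n\frac{g_f}{g_{f_0}}(Z_l)\,1_{\{\text{accept},\,Y^*\in E\}}\Big]\le\int_E\prod_{i=1}^m\frac f{f_0}(y_i)\,\mu_{f_0}(dy)\le f^{\otimes m}(E).$$
Thus domination holds for every $f\in\mathcal F$, however inaccurate the pilot is.

*Probability of acceptance.* By Lemma 4.1(d), $D(f,f_0)\le m^{-2/9}$ except with probability $O(m^{-1/36})$. On this event $\|f-f_0\|_2\le Cm^{-1/9}\le\eta/2$, and Lemma 2.1 gives $n/m=(1+\varepsilon)R(f)+o(1)$. The kernel of Proposition 3.1 then fails with probability $O(m^{-c_*})$. The condition on $H$ fails with probability $O(1/m)$.

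Apply Lemma 4.1(d) to the $Z_l$, and also to the $Y_i^*$, which is allowed because $\mu_f\le f^{\otimes m}$. Outside a further event of probability $O(m^{-1/6})$, we have for all $f'\in\mathcal F$
$$\sum_l\log\frac{g_{f_0}}{g_{f'}}(Z_l)\ge n\big(D(f,f')-m^{-2/9}-m^{-1/3}\big),$$
$$\sum_i\log\frac{f_0}{f'}(Y_i^*)\le m\big(\mathrm{KL}(f,f')+m^{-1/3}\big)\le m\big(R(f)D(f,f')+m^{-1/3}\big).$$
For $f'\notin U(f_0)$, Lemma 4.1(c) gives $D(f,f')\ge cm^{-1/5}$. Since $1/5<2/9$, the first sum exceeds the second for large $m$. This is (4.14).

*Completion.* Discard an accepted output with the additional probability $1/m$. The resulting subprobability density $u_f$ satisfies $u_f\le(1-1/m)f^{\otimes m}$. At most $Cm$ observations have been read, and on acceptance $H\le m$ at all of them. Lemma 4.1(b) therefore gives
$$u_f\le\exp(Cm^2\|f-f'\|_\infty)\,u_{f'}.$$
Hence, for fixed $m$, the densities $(f^{\otimes m}-u_f)/(1-\int u_f)$ satisfy the hypotheses of Lemma 3.3. Whenever no output has been retained, apply that lemma to them, using new observations. The overall output has density exactly $f^{\otimes m}$.

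*The infinite sequence.* We have constructed exact $m$-decompounders with
$$\sup_fP_f\big(|T/m-R(f)|>C_0\varepsilon\big)\le m^{-c_0}$$
for all sufficiently large $m$, where $c_0,C_0>0$ do not depend on $\varepsilon$. The same bound thus holds with $\varepsilon=\varepsilon_m$ tending to zero slowly enough. For the finitely many small $m$, use Lemma 3.3 with the densities $f^{\otimes m}$.

Run these decompounders one after another on new observations, with block sizes $m_k=k^A$, where $A>1/c_0$ is an integer. The blocks are independent, so the outputs are i.i.d. with density $f$. By the Borel–Cantelli lemma, the cost of block $k$ divided by $m_k$ tends to $R(f)$ almost surely. Since $m_{k+1}/(m_1+\cdots+m_k)\to0$, part (i) follows.

(ii) We first record an inequality in which the alternative may depend on the output. Take an exact $m$-decompounder and a measurable map $y\mapsto f_y$ from $J^m$ to a finite subset of $\mathcal F$. Put
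$$\Lambda_n=\prod_{l=1}^n\frac{g_{f_{Y^*}}}{g_f}(Z_l)\prod_{i=1}^m\frac f{f_{Y^*}}(Y_i^*).$$
For each value $f'$ of the map, a change of measure and exactness under $f'$ give
$$\mathrm E_f\big[\Lambda_n1_{\{T\le n,\ f_{Y^*}=f'\}}\big]\le\mathrm E_{f'}\Big[\prod_i\frac f{f'}(Y_i^*)\,1_{\{f_{Y^*}=f'\}}\Big]=f^{\otimes m}\{y:f_y=f'\}.$$
The same argument applies at time $T$. Summing over $f'$, we obtain
$$\mathrm E_f[\Lambda_n1_{\{T\le n\}}]\le1,\qquad\mathrm E_f\Lambda_T\le1. \tag{4.15}$$

Let $0<r<R(f)$ and $n=\lfloor rm\rfloor$. Take the constant map $f_y=f'$, where $\mathrm{KL}(f,f')>rD(f,f')$. By the law of large numbers, $m^{-1}\log\Lambda_n$ converges in probability to a positive constant. Then (4.15) forces $P_f(T_m\le n)\to0$. □

**Proof of Theorem 2.2.** The alternative will have a small dip at every output point. Let $q=pf/g_f$ be the conditional probability that a total consists of one jump. The function $q$ is continuous on $J$ and zero elsewhere. Condition O implies $q_1:=\int qf<1$.

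Divide $J$ into $K$ equal cells. For $y\in J^m$ let $E_y$ be the union of the cells containing some $y_i$, and put
$$b_y(x)=\big(1-K\,\mathrm{dist}(x,E_y)\big)_+,\qquad f_y=\frac{f(1-\delta b_y)}{1-\delta\int fb_y}.$$
Take $\delta=c_1K^{-\beta}$. Then $\|\delta b_y\|_{C^\beta}\le2c_1$, so all $f_y$ lie in $\mathcal F$ if $c_1=c_1(f)$ is small. Also $\int b_y\le s:=3m/K$.

Put $\tau=-\log(1-\delta)$. We have $1-\delta x\ge e^{-\tau x}$ on $[0,1]$. Hence $\log(f/f_y)(y_i)\ge\tau(1-Ls)$ and $f_y\ge fe^{-\tau b_y}$. Jensen's inequality for the conditional law of the jumps given their total yields
$$\log\frac{g_{f_y}}{g_f}\ge-\tau\frac{B_f(fb_y)}{g_f}\ge-\tau(qb_y+\omega_s),\qquad\omega_s=\frac{\lambda\min(g_f*f,\,L^2s)}{g_f}.$$
By dominated convergence, $\mathrm E_f\omega_s(Z_1)\to0$ as $s\to0$. We have shown that, for every $n$,
$$\log\Lambda_n\ge\tau\Big(m(1-Ls)-\sum_{l\le n}(qb_{Y^*}+\omega_s)(Z_l)\Big). \tag{4.16}$$

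We may assume $r\ge1$. Let $n=\lfloor rm\rfloor$ and $K=Am$, with $A$ a large integer. Consider at most $n$ i.i.d. variables with density bounded by $2L$. The number of ordered pairs among them at distance at most $4/K$ has mean at most $16Ln^2/K$ and variance $O(n^2/K+n^3/K^2)=O(m)$. It is therefore at most
$$\big(16Lr^2/A+o_P(1)\big)m. \tag{4.17}$$

If $b_{Y^*}(Z_l)>0$, then $Z_l$ is within $2/K$ of some $Y_i^*$. Among the observations belonging to no close pair, at most one lies within $2/K$ of a given $Y_i^*$. By the continuity of $q$ on $J$ and the law of large numbers for the $Y_i^*$,
$$\frac1m\sum_{l\le n}(qb_{Y^*})(Z_l)\le q_1+16Lr^2/A+o_P(1).$$
For large fixed $A$, (4.16) now gives $\log\Lambda_n\ge m\tau(1-q_1)/2$ with probability tending to one. By (4.15),
$$P_f(T_m\le n)\le\exp\big(-c_1A^{-\beta}m^{1-\beta}(1-q_1)/2\big)+o(1).$$
This proves both assertions. □

**Proof of Proposition 2.1.** Existence is Lemma 3.3 with $u_f=f^{\otimes m}$.

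Suppose that $\mathrm E_fT<\infty$. Keeping only the first output, we may take $m=1$. In the preceding proof, replace $b_y$ by a smooth function with values in $[0,1]$ that depends only on $E_y$, equals one there, and vanishes at distance $1/K$ or more from it. For sufficiently small $\delta$, depending on $K$, all $f_y$ lie in $\mathcal F$, whatever $\beta$ is. Inequality (4.16) remains valid. Combining it with $\mathrm E_f\Lambda_T\le1$, Jensen's inequality and Wald's identity gives
$$1-\frac{3L}K\le\mathrm E_f\sum_{l\le T}(qb_{Y^*})(Z_l)+\mathrm E_fT\cdot\mathrm E_f\omega_{3/K}(Z_1).$$
Let $K\to\infty$. The sum is bounded by $T$, and its upper limit is at most $q(Y^*)$ because the $Z_l$ are almost surely distinct. We obtain $1\le q_1$, a contradiction. □

**Proof of Theorem 2.3.** (i) Use the pilot $f_0$ from the proof of Theorem 2.1. With probability tending to one, uniformly in $f$, we have $f\in U(f_0)$. Apply Proposition 3.1 to $\lceil(1+\varepsilon)\rho(f_0)m\rceil$ new observations, and return an arbitrary output on failure. Use Lemma 2.1 and let $\varepsilon$ tend to zero slowly.

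(ii) Choose a smooth $h$ with integral zero, and numbers $b_1,b_2$, such that
$$rI_f(h)<2b_1<2b_2<\int h^2/f.$$
Fix $s>0$ and put $f'=f+sh/\sqrt m$ and $n=\lfloor rm\rfloor$. By Lemma 4.1(b), (e), the sum $\ell=\sum_{l\le n}\log(g_f/g_{f'})(Z_l)$ has, under $f$, mean tending to $rs^2I_f(h)/2$ and variance at most $Cs^2$. Here $C$ may depend on $h$, $r$, $b_1$ and $b_2$.

Let $E=\{y:\sum_i\log(f/f')(y_i)\ge b_2s^2\}$. Then $f'^{\otimes m}(E)\le e^{-b_2s^2}$, and Chebyshev's inequality gives $\limsup_mf^{\otimes m}(E^c)\le C/s^2$. By a change of measure,
$$P_f(T_m\le n)\le P_f(\ell>b_1s^2)+P_f(Y^*\notin E)+e^{b_1s^2}P_{f'}(Y^*\in E).$$
By asymptotic exactness, the upper limit is at most $C/s^2+e^{-(b_2-b_1)s^2}$. Let $s\to\infty$.

(iii) We may assume $r\ge1$. Suppose that $P_f(T_m\le n)\to1$ along a subsequence, where $n=\lfloor rm\rfloor$. Condition O gives $q_0:=\int_Jq<1$. Choose $\varepsilon\in(0,1)$ and a smooth $\psi$, compactly supported in $(0,1)$, with
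$$|\psi|\le1,\qquad\int\psi=0,\qquad\int\psi^2>q_0+2\varepsilon.$$
Divide $J$ into $K=Am$ cells $\Delta_j$, with $A$ a large integer, and put $\psi_j(x)=\psi(K(x-x_0)-j)$. For signs $\sigma_j$ let
$$h_\sigma=\delta\sum_j\sigma_j\psi_j,\qquad\delta=c_1K^{-1/2}.$$
Since $\beta\le1/2$, all $f+h_\sigma$ lie in $\mathcal F$ if $c_1$ is small.

Consider the densities $\tilde g_\sigma=g_f+ph_\sigma$, which lie between $g_f/2$ and $2g_f$ for large $m$. Since $h_\sigma$ integrates to zero on each cell, $\sup_\sigma\|g_f*h_\sigma\|_\infty=o(\delta)$. By (4.2), (4.3) and dominated convergence,
$$\sup_\sigma\int\frac{(g_{f+h_\sigma}-\tilde g_\sigma)^2}{g_f}=o(\delta^2)=o(1/n).$$
So the $n$-fold products of $g_{f+h_\sigma}$ and $\tilde g_\sigma$ are at total variation distance $o(1)$. Furthermore, the likelihood ratio of $\tilde g_\sigma^{\otimes n}$ to $g_f^{\otimes n}$ has bounded second moment. Hence $T_m\le n$ with probability tending to one under $\tilde g_\sigma$ as well, uniformly in $\sigma$.

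Draw $\sigma$ uniformly at random and give the decompounder $n$ observations from $\tilde g_\sigma$. Use an arbitrary output if it has not stopped. The law of $(\sigma,Y^*)$ is then within $o(1)$ in total variation of the *ideal* law, under which $Y^*$ given $\sigma$ is an i.i.d. sample from $f+h_\sigma$. Put
$$S=m^{-1/2}\sum_i\sum_j\sigma_j\psi_j(Y_i^*).$$
Under the ideal law, $S$ has mean $\delta\sqrt m\int\psi^2$ and variance at most $1+mL^2/K$. Note that $\delta\sqrt m$ is a positive constant.

Return to the actual experiment. Let $\nu_j$ and $\mu_j$ count the observations and the outputs in $\Delta_j$, and put $s_j=\sup_{\Delta_j}p/g_f\le1/\kappa$. The likelihood factorizes over cells. Given the observations and outputs, the $\sigma_j$ are therefore independent, with means
$$\tanh\Big(\sum_l\operatorname{artanh}\frac{p\delta\psi_j(Z_l)}{g_f(Z_l)}\Big).$$
These means have modulus at most $\delta\nu_js_j$, because $\tanh$ is increasing and subadditive on $[0,\infty)$.

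By the law of large numbers and (4.17), applied to $Y^*$ through the ideal law, the event
$$\mathcal E=\Big\{\sum_j\mu_js_j\le(q_0+\varepsilon)m,\quad\sum_j\big(\mu_j(\mu_j-1)+\nu_j(\nu_j-1)\big)\le\kappa\varepsilon m\Big\}$$
has probability tending to one when $A$ is large. For nonnegative integers, $\mu\nu\le\mu+\mu(\mu-1)+\nu(\nu-1)$. On $\mathcal E$, the conditional mean of $S$ thus has modulus at most $\delta\sqrt m(q_0+2\varepsilon)$, and its conditional variance is at most $m^{-1}\sum_j\mu_j^2\le2$.

The actual variable $S1_{\mathcal E}$ and the ideal variable $S$ have bounded second moments, and their laws are at total variation distance $o(1)$. Their means therefore differ by $o(1)$. This contradicts $\int\psi^2>q_0+2\varepsilon$. □

## References

[1] Brown, L.D., Carter, A.V., Low, M.G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

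[2] Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

[3] Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* **31** 1054–1074.

[4] Coca, A.J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. *Probab. Theory Related Fields* **170** 475–523.

[5] Coca, A.J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.

[6] Duval, C. and Kappus, J. (2018). An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[7] Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25** 577–591.

[8] Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

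[9] Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[10] Matsumoto, K. (2010). Reverse test and characterization of quantum relative entropy. arXiv:1010.1030.

[11] Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* **129** 4366–4384.

[12] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

[13] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[14] Nguyen, H.D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

[15] Nickl, R. and Söhl, J. (2019). Bernstein–von Mises theorems for statistical inverse problems II: compound Poisson processes. *Electron. J. Stat.* **13** 3513–3571.

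[16] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

[17] Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and Lévy models. *Ann. Inst. Henri Poincaré Probab. Stat.* **51** 1620–1650.

[18] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[19] van Es, B., Gugushvili, S. and Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. *Bernoulli* **13** 672–694.

[20] Wang, X. and Wilde, M.M. (2019). Resource theory of asymmetric distinguishability. *Phys. Rev. Research* **1** 033170.
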